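# HOW WEAK LIMITS DEPEND ON THE STEP SIZE FOR MONOTONE OPERATORS AND STRICTLY PSEUDO-NONSPREADING MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be $\alpha$-inverse strongly monotone and $B$ maximal monotone in a real Hilbert space, and suppose that $A+B$ has a zero. We prove that the weak limit of the forward-backward iteration is a locally $\frac12$-Hölder function, in norm, of the step size $\sigma\in(0,2\alpha)$. For a nonexpansive mapping $T$ with a fixed point, we determine up to absolute constants how far apart the ergodic limits of $\beta I+(1-\beta)T$ can be for two values of $\beta$. This shows that the exponent $\frac12$ is sharp. In $\ell^2$, the limit can be nowhere differentiable in $\beta$, and it can be discontinuous at $\beta=0$. For a continuous $k$-strictly pseudo-nonspreading mapping with a fixed point, the limit is continuous in $\beta\in(k,1)$, but no modulus of continuity holds for the whole class.

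**Keywords:** monotone operators; strictly pseudo-nonspreading mappings; ergodic limits; step size.

**2020 AMS Subject Classification:** 47H05, 47H09, 47H25, 47J25.

## 1. Introduction

In what follows, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. We write $F(T)$ for the fixed point set of $T:C\to C$, $d(x,D)$ for the distance from $x$ to a set $D$, and $s_+=\max\{s,0\}$.

Recall that $T$ is *nonexpansive* if it is $1$-Lipschitz, and *firmly nonexpansive* if $2T-I$ is $1$-Lipschitz. For $k\in[0,1)$, it is *$k$-strictly pseudo-nonspreading* [11] if, for all $x,y\in C$,

$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|x-Tx-(y-Ty)\|^2+2\langle x-Tx,y-Ty\rangle.\tag{1}$$

For $k=0$ this is equivalent to $2\|Tx-Ty\|^2\le\|Tx-y\|^2+\|Ty-x\|^2$, and $T$ is called *nonspreading* [9]. Firmly nonexpansive mappings are nonspreading.

Put $T_\beta=\beta I+(1-\beta)T$ and suppose that $F(T)\ne\emptyset$. The *ergodic limit*

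$$Q_\beta x=\operatorname*{w-lim}_{n\to\infty}\frac1n\sum_{i=0}^{n-1}T_\beta^ix$$

exists for $\beta\in[0,1)$ if $T$ is nonexpansive (Baillon [1]), and for $\beta\in[k,1)$ if $T$ satisfies (1) (Osilike and Isiogugu [11]).

Let $A:C\to H$ be *$\alpha$-inverse strongly monotone*, that is, $\langle x-y,Ax-Ay\rangle\ge\alpha\|Ax-Ay\|^2$ with $\alpha>0$. Let $B$ be maximal monotone with domain in $C$, and let $J_\sigma=(I+\sigma B)^{-1}$. We always assume that $Z=(A+B)^{-1}(0)\neq\emptyset$. For $0<\sigma<2\alpha$, the *forward-backward mapping* and its limit are

$$S_\sigma=J_\sigma(I-\sigma A),\qquad R_\sigma x=\operatorname*{w-lim}_{n\to\infty}S_\sigma^nx .$$

Ezeora [6] combined these two processes with an anchor $u$. We quote his theorem with the Cesàro mean that is used in its proof. Our arguments do not depend on it.

**Theorem 1.1** (Ezeora [6]). *Let $T$ satisfy (1), let $\beta\in[k,1)$, and let $\Omega=F(T)\cap Z\ne\emptyset$. Suppose that $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $0<a\le\sigma_n\le b<2\alpha$. Then, for $u,x_1\in C$, the sequence*

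$$x_{n+1}=\alpha_nu+\frac{1-\alpha_n}{n}\sum_{i=0}^{n-1}T_\beta^iS_{\sigma_n}x_n$$

*converges strongly to the point of $\Omega$ nearest to $u$.*

The anchor makes this limit independent of $\beta$ and $\sigma_n$. The two underlying processes behave differently. Their limits are metric projections when the solution set is affine [2, Chapter 5], but in general they move with the parameter. One step of either process is locally Lipschitz in the parameter. This leads to our question: *how much of that regularity survives infinitely many steps?* Even continuity is not obvious, since neither the iterates [7] nor their Cesàro means [3] need converge strongly.

The closest results known to us compare two discretizations of an evolution equation. For resolvent iterations with steps $\sigma$ and $\tau$, Crandall and Liggett [5] obtained a bound of order $\sqrt{t|\sigma-\tau|}$ at a common time $t=n\sigma=m\tau$. Kobayashi [8] treated variable steps (see also [12]). Vigeral [15] gave the analogue for averaged nonexpansive iterations, and Contreras and Peypouquet [4] gave one for forward-backward iterations. For constant steps these bounds grow like $\sqrt t$, so they say nothing about the limits.

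We show that in Hilbert space, when a solution exists, the growth in $t$ can be removed while the factor $\sqrt{|\sigma-\tau|}$ is kept (Theorem 3.1). Theorems 3.3–3.5 show that the exponent is sharp and that continuity can fail at the endpoint. Theorem 3.6 treats the class (1).

Differentiating the distance between interpolated trajectories is a standard device; see Rulla [13] and Nochetto, Savaré and Verdi [10]. The ingredient we add is the comparison of two time grids in Lemma 2.4.

## 2. Preliminaries

We first fix notation for interpolated sequences.

**Definition 2.1.** Given $\{x_n\}_{n\ge0}\subset H$ and $\sigma>0$, put, for $n\sigma\le t<(n+1)\sigma$,

$$r_\sigma(t)=t-n\sigma,\quad \bar x(t)=x_n,\quad g(t)=\frac{x_n-x_{n+1}}\sigma,\quad X(t)=\bar x(t)-r_\sigma(t)g(t).$$

We call $X$ the *polygon with step $\sigma$*, and $\int_0^\infty\|g\|^2$ its *energy*. For a second sequence $\{y_n\}$ with step $\tau$, the corresponding objects are $r_\tau,\bar y,f,Y$. We write $w=g-f$.

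Since $X'=-g$ and $Y'=-f$, away from the grid points we have

$$\frac d{dt}\|X-Y\|^2=-2\langle\bar x-\bar y,w\rangle+2\langle r_\sigma g-r_\tau f,w\rangle.\tag{2}$$

**Lemma 2.1.** *The following facts are known.*

(i) [2] *For $0<\sigma<2\alpha$, we have $F(S_\sigma)=Z$, and $S_\sigma^nx$ converges weakly to a point of $Z$.*

(ii) [14] *$\|J_\sigma x-J_\tau x\|\le\frac{|\sigma-\tau|}{\sigma}\|x-J_\sigma x\|$ for $\sigma,\tau>0$.*

(iii) [2, 11] *Let $T$ be nonexpansive or satisfy (1). If $x_n\rightharpoonup p$ and $x_n-Tx_n\to0$, then $p\in F(T)$.*

The next two lemmas are standard computations, recorded in the form we need.

**Lemma 2.2.** *Let $x,y\in C$, $\sigma,\tau\in(0,2\alpha)$, $g=(x-S_\sigma x)/\sigma$ and $f=(y-S_\tau y)/\tau$. Then*

$$-2\langle x-y,g-f\rangle\le\frac1{2\alpha}\|\sigma g-\tau f\|^2-2\langle\sigma g-\tau f,g-f\rangle.\tag{3}$$

*Moreover, $S_\sigma$ is nonexpansive, and the energy $E_\sigma(x)$ of $\{S_\sigma^nx\}$ with step $\sigma$ satisfies*

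$$E_\sigma(x)\le\frac{d(x,Z)^2}{\sigma\left(1-\frac{\sigma}{2\alpha}\right)}.\tag{4}$$

*Proof.* Put $v=\sigma g-\tau f$ and $q=Ax-Ay$. Since $g-Ax\in BS_\sigma x$ and $f-Ay\in BS_\tau y$, monotonicity gives

$$\langle x-y-v,g-f\rangle\ge\langle x-y-v,q\rangle\ge\alpha\|q\|^2-\|v\|\|q\|\ge-\frac{\|v\|^2}{4\alpha}.$$

This is (3). For $\tau=\sigma$ it yields

$$\|S_\sigma x-S_\sigma y\|^2\le\|x-y\|^2-\sigma^2\Big(1-\frac\sigma{2\alpha}\Big)\|g-f\|^2.$$

Taking $y\in Z$ and summing along the orbit gives (4). ∎

**Lemma 2.3.** *Let $T$ satisfy (1), or let $T$ be nonexpansive and put $k=0$. Suppose that $F(T)\ne\emptyset$ and $\beta\in(k,1)$. Then $T_\beta^nx\rightharpoonup Q_\beta x$. The polygon of $\{T_\beta^nx\}$ with step $1-\beta$ has $g=(I-T)\bar x$, and its energy satisfies*

$$\mathcal E_\beta(x)\le\frac{d(x,F(T))^2}{\beta-k}.\tag{5}$$

*Proof.* For $p\in F(T)$ we have $\|Tx-p\|^2\le\|x-p\|^2+k\|x-Tx\|^2$. Hence

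$$\|T_\beta x-p\|^2\le\|x-p\|^2-(1-\beta)(\beta-k)\|x-Tx\|^2.$$

Summation gives (5). Weak convergence follows from Lemma 2.1(iii) and Opial's lemma. ∎

**Lemma 2.4.** *In Definition 2.1, suppose that $\tau<\sigma$, that $x_0=y_0$, and that $\|g\|$ and $\|f\|$ are nonincreasing. Then, for all $t\ge0$,*

$$\|X(t)-Y(t)\|^2\le\int_0^t\Big(\sigma\|w\|^2-2\langle\bar x-\bar y,w\rangle+(\sigma-\tau)\|g\|^2\Big).\tag{6}$$

*Proof.* The last term of (2) equals

$$(r_\sigma+r_\tau)\|w\|^2+(r_\sigma-r_\tau)(\|g\|^2-\|f\|^2).\tag{7}$$

Divide $[0,t]$ at the points of both grids. A resulting interval $[s_0,s_1]$ lies in $[n\sigma,(n+1)\sigma]\cap[m\tau,(m+1)\tau]$ for some $n,m$, with $s_0=\max\{n\sigma,m\tau\}$. In its interior $w$ is constant, and the mean value of $r_\sigma+r_\tau$ is

$$s_0+s_1-n\sigma-m\tau=s_1-\min\{n\sigma,m\tau\}\le\sigma.$$

So the first term of (7) has integral at most $\sigma\int_0^t\|w\|^2$.

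Next fix $s\ge0$. With $n=\lfloor s/\sigma\rfloor$,

$$\int_0^sr_\sigma=\tfrac12\big(n\sigma^2+(s-n\sigma)^2\big).$$

As a function of $\sigma$ this is continuous and piecewise smooth, with derivative $n(\sigma-r_\sigma(s))\in[0,s]$. Therefore

$$0\le\int_0^s(r_\sigma-r_\tau)\le(\sigma-\tau)s.$$

A nonnegative nonincreasing step function $\phi$ on $[0,t]$ is, almost everywhere, a nonnegative combination of indicators of intervals $[0,s]$. Hence

$$0\le\int_0^t(r_\sigma-r_\tau)\phi\le(\sigma-\tau)\int_0^t\phi.$$

Use the upper bound with $\phi=\|g\|^2$ and the lower bound with $\phi=\|f\|^2$, and integrate (2). ∎

## 3. Main results

**Theorem 3.1.** *Let $A:C\to H$ be $\alpha$-inverse strongly monotone, let $B$ be maximal monotone with domain in $C$, and suppose that $Z=(A+B)^{-1}(0)\ne\emptyset$. Let $x\in C$.*

(i) *For $0<\tau<\sigma<2\alpha$, the polygons $X$ and $Y$ of $\{S_\sigma^nx\}$ and $\{S_\tau^nx\}$, with steps $\sigma$ and $\tau$, satisfy*

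$$\|R_\sigma x-R_\tau x\|^2\le\sup_{t\ge0}\|X(t)-Y(t)\|^2\le(\sigma-\tau)\Big(\frac1\tau+\frac1{2\alpha-\sigma}\Big)d(x,Z)^2.$$

(ii) *For each fixed $\sigma\in(0,2\alpha)$, we have $\|R_\sigma x-R_\tau x\|=o(|\sigma-\tau|^{1/2})$ as $\tau\to\sigma$.*

*Proof.* Write $\delta=|\sigma-\tau|$.

STEP I: Proof of (i). Since $S_\sigma$ and $S_\tau$ are nonexpansive, $\|g\|$ and $\|f\|$ are nonincreasing. Insert (3) into (6), and use the identities

$$\begin{aligned}\|\sigma g-\tau f\|^2&=\sigma\tau\|w\|^2+\delta(\sigma\|g\|^2-\tau\|f\|^2),\\ 2\langle\sigma g-\tau f,w\rangle&=(\sigma+\tau)\|w\|^2+\delta(\|g\|^2-\|f\|^2).\end{aligned}$$

We obtain

$$\|X(t)-Y(t)\|^2+\tau\Big(1-\frac\sigma{2\alpha}\Big)\int_0^t\|w\|^2\le\delta\Big[\frac\sigma{2\alpha}E_\sigma(x)+\Big(1-\frac\tau{2\alpha}\Big)E_\tau(x)\Big].\tag{8}$$

Now (4) gives the second inequality of (i). The first holds because $X(t)-Y(t)\rightharpoonup R_\sigma x-R_\tau x$ as $t\to\infty$.

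STEP II: Proof of (ii). Apply (8), exchanging $\sigma$ and $\tau$ if necessary. There is $c>0$ such that, for all $\tau$ near $\sigma$ and every starting point $y\in C$,

$$\|R_\sigma y-R_\tau y\|^2+c\int_0^\infty\|w\|^2\le\delta\big(E_\sigma(y)+E_\tau(y)\big).$$

Also $E_\tau(y)\le2E_\sigma(y)+2\int_0^\infty\|w\|^2$. For $\delta\le c/4$ these two inequalities give $E_\tau(y)\le5E_\sigma(y)$, and so

$$\|R_\sigma y-R_\tau y\|^2\le6\delta E_\sigma(y).$$

Take $y=x_n=S_\sigma^nx$. Since $R_\tau$ is nonexpansive, $R_\tau S_\tau=R_\tau$ and $R_\sigma S_\sigma=R_\sigma$, we get

$$\|R_\sigma x-R_\tau x\|\le\sqrt{6\delta E_\sigma(x_n)}+\|S_\sigma^nx-S_\tau^nx\|.$$

The last term is at most $\sum_{i<n}\|S_\sigma x_i-S_\tau x_i\|$, which is $O(\delta)$ for fixed $n$ by Lemma 2.1(ii). Finally $E_\sigma(x_n)\to0$, since it is the tail of a convergent integral. Divide by $\sqrt\delta$, let $\delta\to0$, and then let $n\to\infty$. ∎

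Taking $C=H$ and $A=0$, and letting $\alpha\to\infty$, we obtain the following.

**Corollary 3.2.** *Let $B$ be maximal monotone with $B^{-1}(0)\neq\emptyset$, and let $0<\tau<\sigma$. The weak limits of $J_\sigma^nx$ and $J_\tau^nx$ are at distance at most $\sqrt{\sigma/\tau-1}\;d(x,B^{-1}(0))$.*

If $T$ is nonexpansive, then $A=I-T$ is $\frac12$-inverse strongly monotone. With $B$ the normal cone of $C$, we have $S_{1-\beta}=T_\beta$. Thus the examples in the next three theorems are also forward-backward examples.

**Theorem 3.3.** *Let $0\le\beta<\gamma<1$, and put*

$$\Delta=\min\Big\{1-\beta,\sqrt{\frac{\gamma-\beta}{\beta}}\Big\},$$

*with $\Delta=1$ if $\beta=0$.*

(i) *If $T:C\to C$ is nonexpansive and $F(T)\neq\emptyset$, then $\|Q_\beta x-Q_\gamma x\|\le4\Delta\,d(x,F(T))$ for all $x\in C$.*

(ii) *There are a nonexpansive $T:\mathbb R^3\to\mathbb R^3$, depending on $\beta$ and $\gamma$, and a point $x$ with $d(x,F(T))=1$, such that $\|Q_\beta x-Q_\gamma x\|\ge\Delta/4000$.*

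*Proof.* Put $\sigma=1-\beta$ and $\tau=1-\gamma$.

STEP I: The upper bound. Write $d=d(x,F(T))$. Nonexpansiveness gives $2\langle\bar x-\bar y,w\rangle\ge\|w\|^2$. For $\beta>0$, (5) and (6) therefore yield

$$\sup_t\|X(t)-Y(t)\|^2\le\frac{\gamma-\beta}\beta\,d^2.\tag{9}$$

By (2), we also have

$$\frac d{dt}\|X-Y\|^2\le\|r_\sigma g-r_\tau f\|^2\le2\sigma^2(\|g\|^2+\|f\|^2).$$

If $\beta\ge\frac12$, this and (5) give $\|X-Y\|^2\le8\sigma^2d^2$. If $\beta<\frac12$, both limits lie within $d$ of the fixed point nearest to $x$, so their distance is at most $2d\le4\sigma d$. This proves (i).

STEP II: The example. We arrange that one orbit stays on a finite union of rays in the plane, while a third coordinate records the distance of the other orbit from these rays.

Put $\lambda=\tau/\sigma$ and $\kappa=\frac18\min\{\sigma,1-\lambda\}$. Choose an integer $q$ such that $\theta=2\pi/q\in[\Delta/8,\Delta/4]$. Since $\beta\Delta^2\le\min\{\sigma^2,\sigma-\tau\}=8\sigma\kappa$ and $(1-\lambda)\Delta^2\le8\kappa$, we have

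$$\beta\theta^2\le\sigma\kappa/2,\qquad(1-\lambda)\theta^2\le\kappa/2.\tag{10}$$

Let $\mu=(1-\kappa)e^{i\theta}$, and define $\zeta\in\mathbb C$ by $\mu=\beta+\sigma\zeta$. Since $|1-\mu|^2\le\kappa^2+\theta^2$,

$$\sigma(1-|\zeta|^2)=1-|\mu|^2-\frac\beta\sigma|1-\mu|^2\ge2\kappa-\frac{\kappa^2}\sigma-\frac{\beta\theta^2}\sigma\ge\kappa.$$

Thus $|\zeta|^2\le1-\eta$, where $\eta=\kappa/\sigma\in(0,\frac18]$. Let $\psi(u)$ be the distance from $u\in\mathbb C$ to the union of the rays $e^{ij\theta}[0,\infty)$, $j\in\mathbb Z$. On $\mathbb C\times\mathbb R$ define

$$T(u,z)=\big(\zeta u,\ \max\{z,(1-\eta)z+\eta\psi(u)\}\big).$$

By convexity, the squared difference of the last coordinates of $T(u,z)$ and $T(u',z')$ is at most $|z-z'|^2+\eta|u-u'|^2$. Hence $T$ is nonexpansive. Also $F(T)=\{0\}\times[0,\infty)$. For $x=(1,0)$ we have $T_\beta^nx=(\mu^n,0)$, so $Q_\beta x=0$.

STEP III: The second orbit. We have $T_\gamma^nx=(\nu^n,z_n)$, where $\nu=1-\lambda+\lambda\mu$ and

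$$z_{n+1}=z_n+\varepsilon\big(\psi(\nu^n)-z_n\big)_+,\qquad\varepsilon=\lambda\kappa\le\tfrac18.\tag{11}$$

By (10),

$$|\nu|^2=1-\lambda(1-|\mu|^2)-\lambda(1-\lambda)|1-\mu|^2\ge1-3\varepsilon\ge e^{-4\varepsilon}.$$

Write $\arg\nu=p\theta$ with $0<p<1$. Then

$$|\nu|\sin p\theta=\lambda(1-\kappa)\sin\theta,\qquad|\nu|\sin(1-p)\theta=(1-\lambda)\sin\theta.$$

Hence $p\ge\lambda/2$ and $1-p\ge(1-\lambda)/2$. It follows that $s=\min\{p,1-p\}\ge\lambda(1-\lambda)/2\ge4\varepsilon$.

Let $j=\lfloor1/(2s)\rfloor$. Then $\frac14\le js\le\frac12$ and $2j\varepsilon\le\frac14$. Choose a multiple $M$ of $2j$ with $\frac12\le M\varepsilon\le1$. The indices $0,\dots,M-1$ split into pairs $\{n,n+j\}$, and for each pair

$$d(ns,\mathbb Z)+d((n+j)s,\mathbb Z)\ge\tfrac14.$$

For $n<M$ we also have

$$\psi(\nu^n)=|\nu|^n\sin\big(\theta\,d(ns,\mathbb Z)\big)\ge\tfrac12e^{-2}\theta\,d(ns,\mathbb Z).$$

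So $\sum_{n<M}\psi(\nu^n)\ge M\theta/(16e^2)$. The sequence $z_n$ increases to a limit $z_\infty$, and (11) gives $z_\infty\ge\varepsilon\sum_{n<M}(\psi(\nu^n)-z_\infty)$. Therefore $2z_\infty\ge\theta/(32e^2)$, and

$$z_\infty\ge\frac{\Delta}{512e^2}>\frac\Delta{4000}.\qquad∎$$

The next result shows that Theorem 3.1(ii) cannot be improved, and that a single mapping can show this at every value of $\beta$.

**Theorem 3.4.** *Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\omega(t)=o(\sqrt t)$ as $t\to0$. There are a firmly nonexpansive $T:\ell^2\to\ell^2$ with $T0=0$ and a point $x$ such that*

$$\limsup_{\gamma\to\beta}\frac{\|Q_\gamma x-Q_\beta x\|}{\omega(|\gamma-\beta|)}=\infty\qquad\text{for every }\beta\in(0,1).$$

*In particular, $\beta\mapsto Q_\beta x$ can be nowhere differentiable.*

*Proof.* Fix $h_0\in(0,\frac12)$. In Steps I–III we prove the following claim.

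*There is $c=c(h_0)>0$ such that, for arbitrarily small $\delta>0$, some nonexpansive $T$ on a Euclidean space with $T0=0$, and some unit vector $x$, have this property: every closed interval of length $\delta$ in $[h_0,1-h_0]$ contains $\beta,\gamma$ with $\|Q_\beta x-Q_\gamma x\|\ge c\sqrt\delta$.*

In the construction, a coordinate $y$ crosses a narrow window after a long delay. A coordinate $z$ records whether an iterate lands in the window or steps over it.

STEP I: The mapping. For an integer $M\ge10^5$ put

$$N=M^2,\quad W=100M,\quad L=100W,\quad\eta=1/L,\quad\rho=h_0\eta/100,$$

$$\chi(y)=\min\{(y-\tfrac14+\rho)_+,2\rho\},\qquad\phi(y)=(\rho-|y-\tfrac14|)_+.$$

For $v=(v_0,\dots,v_{N+L-1})$ and $y,z\in\mathbb R$, let $T(v,y,z)=(v',y',z')$, where

$$\begin{aligned}v'&=(v_1,\dots,v_{N+L-1},0),\\ y'&=(1-\eta)(y-\chi(y))+\sqrt\eta\,v_0,\\ z'&=\max\big\{z,\ \min\{\phi(y),\tfrac12(v_0-\tfrac12\sqrt\eta)_+\}\big\}.\end{aligned}$$

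This mapping is continuous and piecewise affine, and $T0=0$. Consider the Jacobian of $(y',z')$ with respect to $(v_0,y,z)$.

- Where $|y-\frac14|>\rho$, its first row is $(\sqrt\eta,1-\eta,0)$ and its second is $0$ or $(0,0,1)$.
- Where $|y-\frac14|<\rho$, its first row is $(\sqrt\eta,0,0)$ and its second is $0$, $(0,0,1)$, $(0,\pm1,0)$ or $(\frac12,0,0)$.

All these matrices have norm at most $1$, and $v'$ does not involve $v_0,y,z$. So $T$ is nonexpansive. Let $x$ have $v_i=\sqrt\eta$ for $N\le i<N+L$ and all other coordinates zero.

STEP II: There is one crossing. Let $h=1-\beta\in[h_0,1-h_0]$. The coordinate $v_0$ of $T_\beta^nx$ equals $\sqrt\eta\,U_n$, where $U_n$ is the probability that a binomial $(n,h)$ variable lies in $[N,N+L)$. That variable has mean $nh$ and variance at most $nh$. Since $L+W\le N$, Chebyshev's inequality gives

$$\begin{aligned}U_n&\le N/(N-nh)^2&&\text{if }nh<N,\\ U_n&\ge0.99&&\text{if }N+W\le nh\le N+L-W,\\ U_n&<\tfrac12&&\text{if }nh\ge N+L+W.\end{aligned}\tag{12}$$

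The coordinates $y_n$ lie in $[0,1]$, and their polygon $y(t)$ with step $h$ has slopes

$$\eta(U_n-y_n)-(1-\eta)\chi(y_n)\in[-2\eta,\eta].$$

For $t\le N+2W$, (12) gives $y(t)\le\eta(N/W+3W)\le0.04$.

On $K=[N+2W,N+L-W]$, the slope is at least $0.4\eta$ wherever $y(t)\le\frac12$. Since $K$ has length $0.97L$, we have $y\ge0.38$ at its right endpoint. During the next $2W$ units of time, $y$ decreases by at most $0.04$.

Thus, on $[0,N+L+W]$, the polygon passes through the band $[\frac16,\frac13]$ exactly once and does not return to it. The passage occurs within $K$, with slope at least $0.4\eta$. The same argument applies to the polygon $\tilde y_h$ obtained when $\chi$ is replaced by $0$. Let $t_h\in K$ be the time at which $\tilde y_h=\frac14$.

STEP III: Both outcomes occur. When $\chi=0$, the map $(v,y)\mapsto(v',y')$ is linear and nonexpansive. So (9) gives $|\tilde y_h-\tilde y_{h'}|\le\sqrt{|h-h'|/h_0}$. If this bound is at most $\frac1{12}$, Step II yields

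$$|t_h-t_{h'}|\le2.5L\sqrt{|h-h'|/h_0}.$$

In particular $t_h$ is continuous in $h$. Put $D=3\cdot10^4h_0^{-3/2}$ and $\delta=D^2/N$. For large $M$ and $h=h'+\delta$,

$$\frac{t_{h'}}{h'}-\frac{t_h}h\ge N\delta-2.5Lh_0^{-3/2}\sqrt\delta=\frac{D^2}6>1.$$

Hence, on every interval of length $\delta$, the function $t_h/h$ takes a value in $\mathbb Z$ and a value in $\mathbb Z+\frac12$. Note that $0.2h\eta>\rho$. Note also that $y$ and $\tilde y_h$ agree up to and including the first iterate above $\frac14-\rho$.

If $t_h=nh$, all earlier iterates are below $\frac14-\rho$, so $y_n=\frac14$. As $U_n\ge0.99$, we get $z_{n+1}=h\rho$. The coordinate $z$ never decreases, so $\lim z_i\ge h_0\rho$.

If $t_h=(n+\frac12)h$, then $y_i<\frac14-\rho$ for $i\le n$, and $y_{n+1}>\frac14+\rho$. By Step II, $\phi(y_i)=0$ whenever $ih\le N+L+W$. After that time $U_i<\frac12$. So $z_i=0$ for all $i$.

Since $h_0\rho=h_0^2\sqrt\delta/(10^6D)$, the claim follows.

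STEP IV: A direct sum. For $j\ge1$, apply the claim with $h_0=1/(j+2)$ and its constant $c_j$. Choose $\delta_j\le1/(j+2)$ so small that

$$2^{-j-1}c_j\sqrt{\delta_j}\ge j\,\omega(2\delta_j).$$

Rescale the $j$th example by $2^{-j}$, and let $(T,x)$ be the Hilbert direct sum of these examples. Then $T$ is nonexpansive and $Q_\beta$ acts componentwise.

Given $\beta\in(0,1)$, the claim and the triangle inequality provide, for every large $j$, a $\gamma$ with $|\gamma-\beta|\le\delta_j$ and $\|Q_\gamma x-Q_\beta x\|\ge j\,\omega(2\delta_j)$. Finally, $T'=(I+T)/2$ is firmly nonexpansive and $T'_\beta=T_{(1+\beta)/2}$. So $T'$ has the required property. ∎

The bound in Theorem 3.3 gives no continuity at $\beta=0$, which corresponds to $\sigma=2\alpha$. In fact, Baillon's limit need not be recovered as the averaging vanishes.

**Theorem 3.5.** *There are a nonexpansive $T:\ell^2\to\ell^2$ with $T0=0$, unit vectors $x,e$, and positive numbers $\beta_j\to0$ such that $\langle Q_{\beta_j}x-Q_0x,e\rangle\ge\frac25$ for all $j$.*

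*Proof.* A pulse will pass through infinitely many stages. Each stage splits it in half, delays one half, and sends the mismatch between the halves to a coordinate $z$. Without averaging the mismatch is tiny. A small amount of averaging destroys the delayed half at a suitable stage.

STEP I: The mapping. The coordinates are $z\in\mathbb R$, $a_j,b_j\in\mathbb R$ for $j\ge0$, and $v_j\in\mathbb R^{N_j}$ for $j\ge1$. Put $\xi=0.01$, $\epsilon_0=1$, and $\epsilon_j=\xi^22^{-j}/N_j$ for $j\ge1$. The integers $N_j$ are chosen in Step III. Write

$$\rho_j=\sqrt{1-\epsilon_j^2},\qquad u_j=\tfrac12\epsilon_{j-1}(a_{j-1}+b_{j-1}).$$

Define $T$ by $a_0'=b_0'=0$ and, for $j\ge1$,

$$a_j'=\sqrt{\rho_j^2a_j^2+u_j^2},\qquad v_j'=(u_j,v_{j,1},\dots,v_{j,N_j-1}),\qquad b_j'=\sqrt{\rho_j^2b_j^2+v_{j,N_j}^2},$$

$$z'=\Big(z^2+\tfrac12\sum_{j\ge0}\epsilon_j^2(a_j-b_j)^2\Big)^{1/2}.$$

Since $2u_{j+1}^2+\frac12\epsilon_j^2(a_j-b_j)^2=\epsilon_j^2(a_j^2+b_j^2)$, the mapping $T$ is a linear isometry followed by the replacement of disjoint blocks of coordinates by their norms. Hence $T$ is nonexpansive and preserves norms. Let $x$ have $a_0=b_0=1/\sqrt2$ and all other coordinates zero. Let $e$ be the unit vector of the coordinate $z$.

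STEP II: The orbit of $T$. Denote the coordinates of $T^nx$ by $a_j(n)$ and so on, with value $0$ for $n<0$. For $j\geq1$,

$$a_j(n+1)^2-a_j(n)^2=u_j(n)^2-\epsilon_j^2a_j(n)^2,\qquad b_j(n)=a_j(n-N_j).\tag{13}$$

Put $P_j=2\sum_nu_j(n)^2$ and $D_j=\frac12\epsilon_j^2\sum_n(a_j(n)-b_j(n))^2$. Then $P_1=1$. Solving (13) gives $\epsilon_j^2\sum_na_j(n)^2=P_j/2$, and hence $P_{j+1}=P_j-D_j$.

Since $(a-b)^2\le|a^2-b^2|$ for $a,b\ge0$, (13) also gives

$$D_j\le\tfrac12\epsilon_j^2N_j\sum_n|a_j(n+1)^2-a_j(n)^2|\le\tfrac12\epsilon_j^2N_jP_j\le\xi^22^{-j-1}.$$

Thus $P_j>1-\xi^2$ and $z(n)^2\le\sum_jD_j\le\xi^2$. In particular $\langle Q_0x,e\rangle\le\xi$.

STEP III: Choice of parameters. The sequence $u_j(\cdot)$ depends only on $N_1,\dots,N_{j-1}$. Choose $n_j$ so that

$$v^*=(u_j(n_j-1),\dots,u_j(0),0,0,\dots)$$

has norm $s$ with $2s^2\ge1-\xi^2$. Put $\beta=\beta_j=\xi/(jn_j)$.

Let $V$ be the right shift of $\ell^2$. Then $\|V_\beta^mv^*\|\to0$, because $v^*$ has finite support and the largest binomial $(m,1-\beta)$ probability tends to $0$. Choose $m_j$ with $\|V_\beta^{m_j}v^*\|\le\xi$, and put $N_j=n_j+m_j$.

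STEP IV: The orbit of $T_{\beta}$ for $\beta=\beta_j$. Let $\hat T$ be defined as $T$, but with this one $\epsilon_j$ replaced by $0$. Comparing the two linear isometries gives $\|Ty-\hat Ty\|\le2\epsilon_j\|y\|$ for all $y$. Hence

$$\|T_\beta^{N_j}x-\hat T_\beta^{N_j}x\|\le2\epsilon_jN_j\le\xi.$$

Since $\|\hat T_\beta y-\hat Ty\|\le2\beta\|y\|$, we also have

$$\|\hat T_\beta^{n_j}x-\hat T^{n_j}x\|\le2\beta n_j\le2\xi.$$

The unit vector $\hat T^{n_j}x$ has $a_j=s$ and $v_j=v^*$. So it lies within $\xi$ of the vector $y^*$ that has these coordinates and is zero elsewhere.

For the first $m_j$ steps from $y^*$, the mapping $\hat T_\beta$ acts on $v_j$ as $V_\beta$ and leaves the other coordinates unchanged. Thus $\|\hat T_\beta^{m_j}y^*-se_j\|\le\xi$, where $e_j$ is the unit vector of the coordinate $a_j$. Adding the four errors, we get

$$\|T_\beta^{N_j}x-se_j\|\le5\xi.\tag{14}$$

Along the $T_\beta$-orbit of $se_j$ we have $b_j(n)=0$ and $a_j(n)\ge s\rho_j^n$. By the triangle inequality in $\mathbb R^2$, this orbit satisfies

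$$z(n+1)\ge\beta z(n)+(1-\beta)\sqrt{z(n)^2+\tfrac12\epsilon_j^2a_j(n)^2}\ge\sqrt{z(n)^2+\tfrac12(1-\beta)^2\epsilon_j^2s^2\rho_j^{2n}}.$$

Squaring and summing gives $\langle Q_\beta(se_j),e\rangle\ge(1-\beta)s/\sqrt2\ge0.49$. Since $Q_\beta$ is nonexpansive and $Q_\beta T_\beta=Q_\beta$, (14) yields $\langle Q_\beta x,e\rangle\ge0.44$. Together with Step II, this proves the theorem. ∎

We finally turn to the class (1).

**Theorem 3.6.** (i) *Let $T:C\to C$ be continuous and $k$-strictly pseudo-nonspreading, with $F(T)\ne\emptyset$. Then $(\beta,x)\mapsto Q_\beta x$ is norm continuous on $(k,1)\times C$.*

(ii) *For every function $\psi:[\frac12,\frac23]\to[0,\frac16]$ there is a nonspreading self-mapping $T$ of $[0,1]^2$ with $Q_\beta(1,0)=(0,\psi(\beta))$ for all $\beta\in[\frac12,\frac23]$. If $\psi$ is continuous and vanishes at the endpoints, then $T$ can be taken continuous.*

*Proof.* STEP I: Proof of (i). Let $\beta,\gamma\in(k,1)$. Consider the polygons of $\{T_\beta^nx\}$ and $\{T_\gamma^ny\}$ with steps $\sigma=1-\beta$ and $\tau=1-\gamma$. Condition (1) reads

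$$-2\langle\bar x-\bar y,w\rangle\le-(1-k)\|w\|^2+2\langle g,f\rangle.$$

Since $0\le r_\sigma,r_\tau\le1-k$, (2) gives

$$\begin{aligned}\frac d{dt}\|X-Y\|^2&\le(2r_\sigma-1+k)\|g\|^2+2(2-k-r_\sigma-r_\tau)\langle g,f\rangle+(2r_\tau-1+k)\|f\|^2\\&\le\|g\|^2+4\|g\|\|f\|+(2r_\tau-1+k)\|f\|^2.\end{aligned}$$

On each interval of the $\tau$-grid, $f$ is constant and $2r_\tau-1+k$ has mean $-(\gamma-k)$. Integrate over $[0,m\tau]$, use

$$4\|g\|\|f\|-(\gamma-k)\|f\|^2\le\frac{4\|g\|^2}{\gamma-k},$$

and let $m\to\infty$. This gives

$$\|Q_\beta x-Q_\gamma y\|^2\le\|x-y\|^2+\frac5{\gamma-k}\,\mathcal E_\beta(x).$$

Replacing $x,y$ by $T_\beta^nx,T_\gamma^ny$ does not change the left side. By continuity of $T$,

$$\limsup_{(\gamma,y)\to(\beta,x)}\|Q_\beta x-Q_\gamma y\|^2\le\frac5{\beta-k}\,\mathcal E_\beta(T_\beta^nx).$$

The energy on the right is a tail of the finite integral in (5), so it tends to $0$ as $n\to\infty$.

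STEP II: Proof of (ii). Put $\varphi(s)=\psi(s)/(1-s)$ on $[\frac12,\frac23]$ and $\varphi=0$ elsewhere, so that $0\le\varphi(s)\le s$ on $[0,1]$. Define

$$T(s,z)=(0,\max\{z,\varphi(s)\}).$$

The range of $T$ is $F(T)=\{0\}\times[0,1]$. If $\varphi(s)>z\ge0$ and $t\ge0$, then

$$(\varphi(s)-t)^2-(z-t)^2\le\varphi(s)^2\le s^2.$$

Hence $\|Tx-p\|\le\|x-p\|$ for every $x$ and every fixed point $p$. As $Tx$ and $Ty$ are fixed points,

$$\|Tx-Ty\|\le\min\{\|x-Ty\|,\|Tx-y\|\},$$

so $T$ is nonspreading. For $\beta\in[\frac12,\frac23]$ we have $\beta^2<\frac12$, and therefore $T_\beta^n(1,0)=(\beta^n,\psi(\beta))$ for all $n\ge2$. Finally, $T$ is continuous whenever $\varphi$ is. ∎

**Remark 3.7.** Theorem 3.1 gives, in Hilbert space and for constant steps, a comparison of the kind studied in [4, 5, 8, 15] that is uniform in time. Theorem 3.6 describes how the limits of Osilike and Isiogugu [11] vary with $\beta$. Its second part shows that continuity of $T$ cannot be dropped, and that no Hölder estimate extends to nonspreading mappings. We do not claim that the numerical constants, or the term $1/\tau$ in Theorem 3.1, are optimal. We also do not know whether Theorem 3.6(i) extends to $\beta=k$.
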